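# Hardness of Admissible Policy Teaching through a Direct Reduction from 3SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of modifying a reward function at minimum cost so that all near-optimal deterministic policies avoid inadmissible actions. Banihashem, Singla, Gan, and Radanovic (2022) proved that this cost is NP-hard to approximate within $\sqrt{(|S|\cdot|A|)^{1-p}}$, for every $p\in(0,1)$ and every fixed optimality margin and discount factor. We give a short proof of their theorem. The reduction turns a 3SAT formula into a decision process with one state per variable, one state per clause, two actions, and all rewards zero. It also strengthens the result: the approximation factor can be any polynomial, or even exponential, in the number of states. The same instances establish hardness of the surrogate problem from that work.

## Introduction

A reinforcement learning agent chooses its behavior according to a reward function, so a designer who edits the rewards can steer the agent. In *admissible policy teaching* (Banihashem et al. 2022), certain actions are forbidden in certain states. The designer looks for the smallest edit after which no near-optimal policy takes a forbidden action.

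The main theorem of Banihashem et al. says that this problem is hard to approximate. Their proof starts from Exact-3-Set-Cover and represents a cover by the designer's reward changes. Because these changes are arbitrary real numbers, it needs calibrated original rewards, a gadget that limits the total weight of the cover, and a two-case analysis that rounds rewards to sets. The approximation gap comes from replicating part of the construction.

In this paper, the combinatorial solution is represented by the *agent's policy*, which is already discrete. The gap comes from one observation: discouraging an action is expensive in a state that the agent rarely visits. We arrange that a clause is rarely visited exactly when the policy fails to satisfy it. This gives the following results:

- We prove the hardness theorem in full, with no calibrated rewards, budget gadget, rounding, or replication. The only external fact used is the NP-hardness of 3SAT.
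- We raise the approximation factor to $2^{|S|^d}$ for any fixed positive integer $d$, already with two actions.
- We obtain the same hardness for the surrogate problem and for every trade-off factor, without changing the instances.

### Related Work

**Policy teaching.** Steering an agent by editing its rewards was studied by Zhang and Parkes (2008) and, as a poisoning attack, by Ma et al. (2019) and Rakhsha et al. (2021). The closest work is Banihashem et al. (2022), whose model we use and whose proof is the only earlier one we know for this theorem. We borrow two elementary steps from this literature. Comparing a policy with one that differs in a single state is the neighbor-policy test of Rakhsha et al., which the original hardness proof also uses. Penalizing off-target actions by the margin divided by an occupancy bound appears in the proof of Proposition 2 of Banihashem et al. We carry out both steps directly.

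**Satisfiability and stationary policies.** Reading a policy as a truth assignment is a standard device (e.g., Mundhenk et al. 2000). Mannor and Tsitsiklis (2011, Theorem 4) use clause states and variable states to prove hardness of mean-variance optimization. Their transitions lead from clauses to variables, whereas ours go the other way. Satisfiability reductions also give hardness for two-agent poisoning attacks (Mohammadi et al. 2023) and for stationary policies under subprocess constraints (Gan and Mandal 2026). These results concern other optimization problems, and our proof does not invoke them.

## Problem Setup

This section recalls the model of Banihashem et al. (2022).

### Environment

A Markov decision process (MDP) $(S,A,R,P,\gamma,\sigma)$ has finite sets of states $S$ and actions $A$, rewards $R:S\times A\to\mathbb R$, transition probabilities $P$, a discount factor $\gamma\in(0,1)$, and an initial distribution $\sigma$. A *policy* is a map $\pi:S\to A$. Running $\pi$ from $s_1\sim\sigma$ produces states $s_1,s_2,\dots$. The *occupancy measure* and *score* of $\pi$ are

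$$
\mu^\pi(s)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\,\mathbb P[s_t=s],
\qquad
\rho^{\pi,R}=\sum_{s\in S}\mu^\pi(s)\,R(s,\pi(s)).
$$

### Agent and Reward Functions

We write $\overline R$ for the original rewards and $R$ for the rewards shown to the agent. Given a margin $\epsilon>0$, the agent may adopt any member of

$$
\mathrm{Opt}^\epsilon(R)=\Big\{\pi:\ \rho^{\pi,R}>\max_{\pi'}\rho^{\pi',R}-\epsilon\Big\}.
$$

### Reward Designer and Problem Formulation

Each state $s$ has a set $A^{\mathrm{adm}}_s\subseteq A$ of admissible actions. A policy $\pi$ is *admissible*, written $\pi\in\Pi^{\mathrm{adm}}$, if $\pi(s)\in A^{\mathrm{adm}}_s$ whenever $\mu^\pi(s)>0$. For a trade-off factor $\lambda\ge0$, the designer solves

$$
\min_R\ \max_{\pi\in\mathrm{Opt}^\epsilon(R)}\ \|\overline R-R\|_2-\lambda\,\rho^{\pi,\overline R}
\quad\text{s.t.}\quad \mathrm{Opt}^\epsilon(R)\subseteq\Pi^{\mathrm{adm}}.
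\tag{P1}
$$

Problem numbers follow the original paper.

## Computational Challenges

The hardness theorem concerns the case $\lambda=0$:

$$
\min_R\ \|\overline R-R\|_2
\quad\text{s.t.}\quad \mathrm{Opt}^\epsilon(R)\subseteq\Pi^{\mathrm{adm}}.
\tag{P2}
$$

A *gap function* is a map $f$ from positive integers to positive integers such that $f(k)$ can be computed in binary in time polynomial in $k$. Examples are $2k$ and $2^{k^d}$. As in the original reduction, the threshold $\xi>0$ below is produced together with the instance.

**Theorem 1.** *Fix any $\epsilon>0$, any $\gamma\in(0,1)$, and any gap function $f$. Deciding whether the optimal value of (P2) is at most $\xi$ or exceeds $\xi\cdot f(|S|)$ is NP-hard, even for instances with $|A|=2$ and $\overline R=0$.*

Taking $f(k)=2k$ gives

$$
f(|S|)=|S|\cdot|A|\ \ge\ \sqrt{(|S|\cdot|A|)^{1-p}}\qquad\text{for every }p\in(0,1).
$$

Hence Theorem 1 contains Theorem 1 of Banihashem et al. (2022), including its assertion about fixed $\epsilon$ and $\gamma$.

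The complete proof is in the appendix. Each clause receives a small initial probability $\delta$, and each variable sends the agent to the clauses satisfied by its chosen truth value. A satisfying assignment visits all states often, so it can be enforced at a cost independent of $\delta$. Any other assignment leaves some clause with occupancy $\delta$. Creating a margin of $\epsilon$ there costs at least $\epsilon/(\sqrt2\,\delta)$.

Banihashem et al. also consider a surrogate problem, in which the designer selects one admissible policy and forces it:

$$
\min_{\pi\in\Pi^{\mathrm{adm}},\,R}\ \|\overline R-R\|_2-\lambda\,\rho^{\pi,\overline R}
\quad\text{s.t.}\quad
\mathrm{Opt}^\epsilon(R)\subseteq\{\pi':\pi'(s)=\pi(s)\text{ whenever }\mu^\pi(s)>0\}.
\tag{P4}
$$

Their Theorem 5 transfers the hardness to (P4) by a further rescaling argument. Our instances need no adjustment.

**Corollary 1.** *For every fixed $\lambda\ge0$, Theorem 1 also holds for (P1) and for (P4).*

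**Remark 1.** Our exponential gaps use exponentially small initial probabilities, written in binary. The original factor does not need them. For $f(k)=2k$, every probability in the construction has denominator polynomial in $|S|$.

## Conclusion

Admissible policy teaching is hard even when the agent starts out indifferent among all policies. The designer must find a policy under which every state with a forbidden action is visited often enough for a small penalty to matter, and this task encodes satisfiability. Since our gap depends on rarely visited states, a natural next question is the best achievable approximation factor as a function of the smallest positive occupancy.

## Appendix: Proofs of the Results in Section Computational Challenges

### Proof of Theorem 1

**Statement:** *Fix any $\epsilon>0$, any $\gamma\in(0,1)$, and any gap function $f$. Deciding whether the optimal value of (P2) is at most $\xi$ or exceeds $\xi\cdot f(|S|)$ is NP-hard, even for instances with $|A|=2$ and $\overline R=0$.*

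*Proof.* We reduce from 3SAT, the NP-hard problem of deciding whether a conjunction of clauses with at most three literals each is satisfiable (Karp 1972). Fix an integer constant $c\ge\max\{\frac{\epsilon}{\gamma(1-\gamma)},\frac2\epsilon\}$. Given a formula with $n\ge1$ variables and $m\ge1$ clauses, put

$$
k=n+m,\qquad \xi=c\,k^3,\qquad \delta=\frac1{c\,\xi\,f(k)}\le\frac1k .
$$

The states are the $k$ variables and clauses, $A=\{0,1\}$, and $\overline R=0$.

- The agent starts at each clause with probability $\delta$, and at each variable with probability $(1-m\delta)/n\ge1/k$.
- At a variable $x$, both actions are admissible. After action $a$, a clause $C$ is drawn uniformly at random. The agent moves to $C$ if setting $x=a$ makes a literal of $C$ true, and otherwise stays at $x$.
- At a clause, both actions keep the agent in place, and only action $1$ is admissible.

The instance is rational and can be written down in polynomial time.

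Every state has positive initial probability, so a policy is admissible exactly when it plays $1$ at all clauses. The actions of a policy $\pi$ at the variables form a truth assignment, and they alone determine $\mu^\pi$. With $\eta=\gamma(1-\gamma)/k^2$, we have

$$
\mu^\pi(s)\ge\eta\quad\text{if $s$ is a variable or a clause that $\pi$ satisfies,}\tag{1}
$$

$$
\mu^\pi(s)=\delta\quad\text{if $s$ is a clause that $\pi$ does not satisfy.}\tag{2}
$$

Indeed, a variable is occupied at time $1$ with probability at least $1/k$. A satisfied clause is occupied at time $2$ with probability at least $1/(km)\ge1/k^2$. An unsatisfied clause can be neither entered nor left.

**Correctness of the Reduction.**

*Suppose the formula is satisfiable.* Let $\pi_\dagger$ play a satisfying assignment at the variables and $1$ at the clauses. This policy is admissible. Define

$$
R(s,a)=\begin{cases}0&\text{if }a=\pi_\dagger(s),\\ -\epsilon/\eta&\text{otherwise.}\end{cases}
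$$

A policy $\pi\ne\pi_\dagger$ either differs from $\pi_\dagger$ at a variable, or satisfies every clause and differs from $\pi_\dagger$ at a clause. In both cases, (1) shows that it pays the penalty at a state $s$ with $\mu^\pi(s)\ge\eta$. No reward is positive, so $\rho^{\pi,R}\le-\epsilon$, whereas $\rho^{\pi_\dagger,R}=0$. Therefore $\mathrm{Opt}^\epsilon(R)=\{\pi_\dagger\}$, and $R$ is feasible with cost

$$
\|R\|_2=\frac{\epsilon\sqrt k}{\eta}\le c\,k^{5/2}\le\xi .
$$

*Suppose the formula is unsatisfiable.* Let $R$ be feasible, and let $\pi$ maximize $\rho^{\pi,R}$. Then $\pi$ is admissible and fails to satisfy some clause $C$. Obtain $\pi'$ by changing the action at $C$ from $1$ to $0$. This policy is inadmissible, so it lies outside $\mathrm{Opt}^\epsilon(R)$. Since $\mu^{\pi'}=\mu^\pi$, equation (2) gives

$$
\epsilon\ \le\ \rho^{\pi,R}-\rho^{\pi',R}\ =\ \delta\,\big(R(C,1)-R(C,0)\big)\ \le\ \sqrt2\,\delta\,\|R\|_2 .
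$$

The optimal value is therefore at least

$$
\frac{\epsilon}{\sqrt2\,\delta}=\frac{c\,\epsilon}{\sqrt2}\,\xi f(k)>\xi f(|S|).\qquad\square
$$

### Proof of Corollary 1

**Statement:** *For every fixed $\lambda\ge0$, Theorem 1 also holds for (P1) and for (P4).*

*Proof.* Use the same instances. Since $\overline R=0$, the term $\lambda\rho^{\pi,\overline R}$ vanishes, and (P1) coincides with (P2). Since all occupancies are positive, a pair $(\pi,R)$ is feasible for (P4) exactly when $\pi$ is admissible and $\mathrm{Opt}^\epsilon(R)=\{\pi\}$. Such an $R$ is feasible for (P2), so the lower bound for unsatisfiable formulas applies. For satisfiable formulas, the pair $(\pi_\dagger,R)$ constructed above is feasible for (P4) and costs at most $\xi$. $\square$
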